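# Low-Priority Splits Make the Saturation Rate of Deadlock-Free NoCs with Arbitrary Topology Inapproximable

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytical models of priority-based networks-on-chip (NoCs) decompose the network into separate queues. They must handle traffic splits at high-priority queues and at low-priority queues. We ask whether any model can predict the saturation rate when the routes are acyclic, as in deadlock-free routing. We assume unbounded FIFO queues, static priorities, Bernoulli sources, and service times of one or two cycles. With high-priority splits alone, the network saturates exactly when some utilization reaches one. With low-priority splits and arbitrary topologies, we prove that no algorithm approximates the saturation rate within any constant factor, even with an oracle for the halting problem. Deciding positive recurrence is $\Sigma^0_2$-complete, even at arbitrarily small utilization. The underlying feedback also appears in standard topologies. On a half ring with one injection queue per router and all traffic addressed to the two ends, the link utilization below which stability is guaranteed is exactly $1/2$.

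## 1 Introduction

Industrial NoCs give priority to flits that are already in the network, and they store several traffic classes in one queue. Since simulation is slow, designers use analytical models to estimate latency and the injection rate at which the network saturates.

Mandal, Ayoub, Kishinevsky and Ogras [1] build such models from two canonical structures. In the first, the classes in a high-priority queue leave through different outputs. In the second, the same happens in a low-priority queue. They give an approximate transformation for each structure and an algorithm that applies both to an arbitrary topology. The results agree well with their simulations, which stop at the rate where a server utilization reaches one.

One would expect some refinement of this method always to find the saturation rate, at least roughly. Deadlock-free routes have no cyclic dependencies, so it seems possible to analyze the queues one at a time, from upstream to downstream. *Is this true for both kinds of split?*

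It is true for the first kind and false for the second. A flit that is blocked at the head of a low-priority queue also holds back the flits bound for the other output. That output may lie upstream of the traffic that causes the blocking. Information can therefore circulate although flits cannot. We show that this feedback can run a program, and that the program can move the saturation rate by any prescribed factor.

*This paper makes three contributions:*

1. A proof that the saturation rate of acyclic priority-based NoCs with arbitrary topology and unbounded queues cannot be approximated within any constant factor.
2. The exact degree of unsolvability of stability for these networks, which is one level above the halting problem.
3. A sharp stability threshold of $1/2$ for half rings with shared injection queues and traffic addressed to the ends.

Section 2 discusses earlier work, and Section 3 gives the model and the main theorem. Section 4 builds three structures from low-priority splits, and Section 5 analyzes the network that combines them. Section 6 treats half rings, and Section 7 concludes.

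## 2 Related Work

Analytical NoC models have been developed for round-robin arbitration [2] and priority arbitration [1, 3]. They are approximations validated by simulation. Acyclic channel dependencies are the usual condition for deadlock freedom [4]. In classical queueing networks, where each queue feeds one server, acyclic routes and utilizations below one imply stability [5, 6]. Unidirectional priority rings are also stable under their natural load condition [7].

Head-of-line blocking reduces the throughput of a switch [8], and networks of input-queued switches can be unstable below capacity [9]. With cyclic dependencies between servers, priorities alone can cause instability [10, 11], and FIFO networks can be unstable at arbitrarily small load [12, 13]. Our growing oscillations are of the kind found in [10, 11].

The closest work is that of Gamarnik and Katz [15], which builds on [14]. They simulate a counter machine to prove that stability of priority networks is undecidable. Their networks use deterministic arrivals, a prescribed initial state, finite buffers that drop jobs, zero service times, and cyclic dependencies. We take from them the idea of simulating a counter machine. The recursion in Lemma 3, in which empty registers trigger linear updates, resembles their work on the Skorokhod problem [16] and the programming language known as the Waterfall Model.

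Our networks have random arrivals, lose no flits, and are acyclic, so their classical counterparts are always stable. We also obtain an arbitrarily large gap in the saturation rate. Undecidability at a single rate would not exclude an accurate approximate model, but the gap does.

## 3 Overview and Background

### 3.1 Network Model

A NoC has finitely many unbounded FIFO queues and finitely many servers. Each class follows a fixed route that alternates between queues and servers. The NoC is *acyclic* if the directed graph formed by all routes has no cycle.

A *source* of rate $r_q$ is a queue that receives a new flit with probability $\lambda r_q<1$ at the end of each cycle, and receives no other flits. The class of the flit is drawn from a fixed distribution. All draws are independent, so we may reveal a class only when its flit reaches the head. For algorithmic questions, all parameters are rational.

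In each cycle, every head flit requests its next server. Each server chooses among the requests by a fixed priority order on queues. A served flit is in its next queue in the following cycle, or has left the network. Flits that enter a queue together do so in a fixed order of classes. Service takes one cycle, except at *slow* servers, where the flit stays at the head for two cycles. A slow server has one input queue, which feeds nothing else.

A queue that feeds several servers is a *split*. It is a *high-priority split* if it has top priority at all of them, and a *low-priority split* otherwise.

The states reachable from the empty state form an irreducible Markov chain. The NoC is *stable* if this chain is positive recurrent. Otherwise the number $N(t)$ of flits tends to infinity in probability. The *utilization* of a queue or server is its total flit rate times its service time. Let $\lambda_{\rm util}$ be the least $\lambda$ at which a utilization equals one. The *saturation rate* $\lambda_{\max}$ is the supremum of those $\lambda\le\lambda_{\rm util}$ for which the NoC is stable at all smaller positive rates.

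### 3.2 Main Result

High-priority splits cause no difficulty. The following is a routine extension of [5, 6].

**Proposition 1.** *An acyclic NoC without low-priority splits has $\lambda_{\max}=\lambda_{\rm util}$.*

**Theorem 1.** *There is an algorithm that takes a Turing machine enumerating a set $W$ and a rational $\varepsilon\in(0,1)$, and builds an acyclic NoC with all utilizations at most $\lambda/10$, such that:*

*(a) If $W$ is finite, the NoC is stable for every $\lambda\in(0,1]$, and the stationary mean of $N$ is finite.*

*(b) If $W$ is infinite, the NoC is unstable for every $\lambda\in[\varepsilon,1]$.*

Every split in this NoC has the form studied in [1, Section 4.2]. It has one private output and one output at which it yields to other traffic.

**Corollary 1.** *No algorithm approximates $\lambda_{\max}$ within a constant factor on all acyclic NoCs, even with a halting oracle. For every rational $\varepsilon>0$, stability of acyclic NoCs with all utilizations at most $\varepsilon$ is $\Sigma^0_2$-complete.*

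**Proof:** Finiteness of $W$ is $\Sigma^0_2$-complete, and so is not decidable with a halting oracle [17]. A $\kappa$-approximation would decide it by Theorem 1 with $\varepsilon<\kappa^{-2}$. Taking $\lambda=\varepsilon$ in Theorem 1 gives hardness of stability. For membership, the mean return time to the empty state is a series of computable nonnegative rationals. It is finite exactly when some integer bounds all its partial sums. ∎

The proof of Theorem 1 uses a loop. A burst on a *control stream* makes flits accumulate in several sources. When the burst ends, some of these flits power a *machine*, and others form a *signal burst*. An *amplifier* turns the signal burst into a longer control burst, unless the machine breaks it up. A *guard* ensures that the machine almost always starts from an empty state, whatever the control stream does.

### 3.3 Basic Bounds

We study the network at a large scale $n$, over a horizon of $O(n)$ cycles. Put $\sigma=n^{3/5}$. A sample path is *regular* if the following counts stay within $\sigma$ of their means up to the horizon:

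- the arrivals at each source in each interval;
- the flits of each class in each block of consecutive flits of a source.

By Hoeffding's inequality, a path is regular with probability $1-o(1)$. All error terms below are uniform over the initial states considered.

**Lemma 1.** *Suppose that in every interval $(s,t]$ after time $t_0$, a queue receives at most $\alpha(t-s)+\Delta$ flits, and is nonempty without sending in at most $\beta(t-s)+\Delta$ cycles. Let $\alpha+\beta\le1-\gamma$ with $\gamma>0$, and let the queue hold $m$ flits at $t_0$. From time $t_0+(m+2\Delta+O(1))/\gamma$ on, it holds at most $2\Delta+O(1)$ flits. From then on, a bound on the input of a class also bounds its output, after adding $2\Delta+O(1)$.*

**Lemma 2.** *Suppose there are $K,c>0$ such that, from every state with sufficiently many flits $n$, we have $\mathbb E N(t)^2\le(1-c)n^2$ for some $t\le Kn$. Then the NoC is stable and the stationary mean of $N$ is finite.*

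These are standard tools [5, 18]. Appendix A proves them and Proposition 1.

## 4 Canonical Structures

A *stream* is the 0/1 sequence recording the cycles in which given classes use a server. A *relay* is a queue that is fed by one server and has top priority at its only output, a one-cycle server. It delays a stream by one cycle. A stream *blocks* a queue if it is led through a relay to a server, called a *gate*, that the queue uses with low priority. After the gate, the two follow their own routes.

Our splits hold two kinds of flits. *Gated* flits use a gate and then leave the network. *Free* flits use a private server and continue.

### 4.1 Structure 1: The Machine

**Conceptual illustration:** Suppose a split holds gated and free flits in alternation. Each isolated gap in the blocking stream releases one gated flit, and then one free flit. The split thus copies the gaps to its free output, which may lie upstream of the gate.

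A *counter program* has finitely many states and finitely many nonnegative counters, initially zero. The state and the set of zero counters determine the next state and a change of $-1$, $0$ or $1$ in each counter. Such programs can simulate Turing machines [19]. Ours run forever, and some of their states are *marked*. A step is marked if its state is. By inserting idle steps, we assume that a step that changes a counter is followed by one that ignores the counters.

**Lemma 3.** *For every counter program, one can construct an acyclic network without sources, with finitely many input streams and one output stream, and integers $P\ge2$ and $d$, with the following property. Suppose the network starts empty, and in cycles $0,\dots,T$ all inputs carry the same stream $u$, where*
$$5\sum_{i=0}^{t}u(i)\ge t+1\qquad(0\le t\le T).\tag{1}$$
*Then, up to cycle $T$, the output equals one exactly in the cycles $d+jP$ for which step $j$ is marked.*

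**Proof:** Give each stream a nonnegative offset, and call real time minus the offset its *local time*. Relays can equalize offsets or delay a stream in local time.

*Forward operations.* Feed a queue with five inputs, delayed to a chosen offset. This *power queue* is empty before local time $0$. By (1), it is nonempty at local times $0,\dots,T$. We obtain the following operations on that interval.

- *Constant.* A power queue with a private server produces the stream $1$.
- *Negation.* A power queue blocked by $x$ produces $1-x$. The stream $x$ remains available, so two negations make a copy.
- *Sum.* Merging streams that are never simultaneously one produces their sum. With negation, this gives $x-x'$ whenever $x'\le x$.
- *Register.* Feed a queue with a stream of additions, and block it by $1-x$. Each one of $x$ tries to remove a flit. Subtracting the queue's output from $x$ gives the attempts that find it empty.

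Each operation adds queues and servers only downstream of its arguments, so the routes stay acyclic.

*Return operation.* Feed a split with ten inputs, five gated and five free, ordered alternately and starting with a gated one. By (1), it is nonempty at local times $0,\dots,T$. Block it by $1-x$, where $x$ has no two consecutive ones. Its free output is then a delayed copy of $x$.

We may use this copy as an argument of the circuit that produced $x$, with any sufficiently large local delay. This creates no cycle of routes, because the split receives flits only from the inputs. Forward operations are causal and returns have positive delay, so all operations remain correct by induction on local time.

*The recursion.* Use a variable $x_i$ for each counter. Use a variable $x_e$ for each pair $e=(p,\zeta)$ of a state and a vector of zero flags. For every variable let $z(j)=\mathbf 1\{x(j)=0\}$. Let $\delta_i(e)$ and ${\rm next}(e)$ be the counter changes and next state prescribed by $e$. Start with zero counters, $x_e(0)=0$ for the initial pair, and $x_e(0)=1$ for all other pairs. Set
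$$x_i(j+1)=x_i(j)+\sum_e\delta_i(e)z_e(j),$$
$$x_{(p,\zeta)}(j+1)=1-\sum_{e:\,{\rm next}(e)=p}z_e(j)+\sum_i|z_i(j)-\zeta_i|.$$

By induction, all variables are nonnegative, exactly one pair has $z_e(j)=1$, and this pair performs step $j$. Its flags are one step old. This is harmless, since either they have not changed or the step ignores them.

The second right-hand side is affine in the bits $z(j)$. Put $x(-1)=0$, and put $z=0$ at negative times. Then every increment $x(j)-x(j-1)$ is a fixed integer combination of
$$1,\quad\mathbf 1\{j=0\},\quad\mathbf 1\{j=1\},\quad z(j-1),\quad z(j-2).\tag{2}$$

*Implementation.* Round $j$ starts at local time $jP$, when the bits (2) are present on separate streams. Each variable has a register. Delayed copies of the bits first make all additions and then all removals, at distinct times, so that the register holds $x(j)$. No removal fails, since $x(j)\ge0$. One further attempt produces $z(j)$. The flit that it may remove is restored in the next round, and this correction is also an integer combination of (2).

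The bit $\mathbf 1\{j=0\}$ is the constant stream minus its delay by one cycle. It also supplies the bit $1$ in round zero. All bits for later rounds come from the preceding round by return operations. The forward circuit does not depend on $P$, so we can choose $P$ large enough for these returns. The output is the sum of $z_e$ over the pairs with a marked state. ∎

### 4.2 Structure 2: The Guard

**Conceptual illustration:** The machine will be powered through gaps in the control stream. Sparse gaps would starve it and leave wrong values in its registers. The guard turns one gap into a long sequence of frequent gaps.

**Construction:** The control flits use a server $S$ with low priority. They then pass, through one relay each, the gates $g_0,\dots,g_L$ and leave. The control stream $c$ is measured at $g_0$. A cycle with $c(t)=0$ is a *hole*.

The guard has a source $I$ of rate $\theta=1/100$. Its flits are gated at $g_0$ with probability $\eta\le1/100$, and free otherwise. Free flits enter a queue $J$, pass a slow server and a relay, use $S$ with top priority, and leave. They occupy $S$ at most every other cycle, and each creates a hole. Counting cycles gives
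$$J\text{ is nonempty in cycle }t\ \Longrightarrow\ t+2\text{ or }t+3\text{ is a hole.}\tag{3}$$

Call a flit of $I$ *good* if, for every $m$, at most $m/10$ of the next $m$ flits are gated. By the maximal inequality for averages of i.i.d. variables,
$$\mathbb P(\text{a given flit is not good})\le10\eta.\tag{4}$$

**Lemma 4.** *If a good flit leaves $I$ in cycle $0$, and $I$ is nonempty in cycles $1,\dots,T$, then $J$ is nonempty in cycles $2,\dots,T+1$. If cycle $0$ is also a hole, then $u=1-c$ satisfies (1).*

**Proof:** The queue $J$ completes at most $t/2$ services in cycles $2,\dots,t$. It suffices to show that more than $t/2$ free flits leave $I$ in cycles $1,\dots,t$. The next nine flits are free, which settles $t\le9$.

For larger $t$, induction and (3) show that each gated flit so far has spent at most two cycles at the head. The first $m$ flits therefore take at most $1.1m$ cycles. Hence at least $0.9\lfloor t/1.1\rfloor>t/2$ free flits have left.

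Finally, a hole at $0$ and a hole in every pair of consecutive cycles from $4$ on give (1). ∎

Put $b=\lceil\log^2n\rceil$. We add two conditions to regularity:

- Among any $b$ consecutive flits of $I$, one is good.
- Among any $b$ successive cycles of those in which the guard is empty, one ends with the arrival of a gated flit.

Both hold with probability $1-o(1)$. If the first fails, concatenating the violating blocks gives a block of length at least $b$ in which more than a tenth of the flits are gated. A Chernoff bound excludes this. The second concerns successive trials with success probability $\lambda\theta\eta$.

### 4.3 Structure 3: The Amplifier

**Conceptual illustration:** Each flow is held by all earlier flows in turn. It accumulates for longer than its predecessor, and so releases a longer burst.

**Construction:** Let $\rho=1/(100P)$. There are flows $0,\dots,k$, each with two sources. The two branches of flow $j$ merge in a queue $A_j$, whose output stream is $f_j$.

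The sources of flow $0$ are splits of rate $4\rho/3$. Their flits are gated with probability $1/4$, at gates blocked by an input stream $y$. Their free flits enter $A_0$.

For $j\ge1$, both sources have a single class and rate $\rho$. Each branch passes $j$ gates of its own, with a queue before each. These gates are blocked by $f_0,\dots,f_{j-1}$ in that order. The queues $A_0,\dots,A_{k-1}$ have private servers. The queue $A_k$ feeds $S$, and its flits are the control flits.

A *fluid limit* is a uniform limit of cumulative counts along regular paths, with time and counts divided by $n$. The counts are Lipschitz, so such limits exist along subsequences.

**Lemma 5.** *Consider a fluid limit with $\lambda\le1$ in which the amplifier is empty at time $-\tau<0$. Let $y$ have density one on $[-\tau,0]$ and density at most $1/100$ on $[0,t^*]$. Put*
$$a=2\lambda\rho,\qquad t_{-1}=0,\qquad t_j=a\tau(1-a)^{-j-1}\quad(j\ge0).$$
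*The following hold up to time $t^*$.*

*(i) For $j<k$, the density of $f_j$ is $0$ on $[0,t_{j-1}]$, $1$ on $[t_{j-1},t_j]$, and $a$ afterwards. The queue $A_j$ has positive backlog on $(t_{j-1},t_j)$, and flow $j$ has no backlog from $t_j$ on.*

*(ii) The fluid of a branch that passes its gate blocked by $f_i$ during $[0,t]$ equals*
$$\min\{at/2,\ (1-a)(t-t_i)^+\}.\tag{5}$$

**Proof:** On $[-\tau,0]$ the two splits send no gated fluid, and by regularity no free fluid. The other flows pass without backlog, since $S$ is available at least half the time.

After time $0$, each split sends at rate at least $0.99$ while backlogged. The input of $A_0$ on $[0,t]$ therefore lies between $\min\{1.4t,a(t+\tau)\}$ and $a(t+\tau)$. This gives (i) for $j=0$.

Suppose (i) holds up to $i$. Nothing reaches a gate of $f_i$ on $[0,t_{i-1}]$. The gate is closed on $[t_{i-1},t_i]$ and has capacity $1-a$ afterwards. Its input has slope at most $1-a$, so (5) follows. Thus $A_{i+1}$ receives $\min\{at,2(1-a)(t-t_i)^+\}$. If $i+1<k$, it sends $\min\{at,(t-t_i)^+\}$, which gives (i) for $i+1$. ∎

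## 5 Analysis of the Complete Network

### 5.1 Assembly

The counter program simulates the enumeration of $W$ in marked states and counts its own steps. Whenever a new element appears, it pauses in unmarked states. A pause that begins at step $s$ lasts at least until step $2^{2^s}$. If $W$ is finite, all but finitely many steps are marked. If $W$ is infinite, there are infinitely many pauses.

Take the machine of Lemma 3 for this program. Attach one single-class source, called a *lane*, to each of the gates $g_1,\dots,g_L$.

- There is one *supply lane* of rate $r$ for each machine input. Relays ensure that flits released by the same hole reach the machine together.
- There are three *signal lanes* of rate $\omega$. They feed a queue $Y$, which uses a server $S'$ with low priority. Its output is the stream $y$, which blocks the two splits of the amplifier and leaves.

The machine output passes a slow server and a relay, uses $S'$ with top priority, and leaves. It therefore occupies $S'$ at most every other cycle.

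The *core* consists of the machine, its input and output paths, and $Y$. Whenever the core is nonempty, it serves some flit. Let $H\ge4$ bound the number of service cycles that a lane flit needs before it leaves the core. Table 1 lists the remaining constants in the order in which they are chosen.

**Table 1. Constants of the construction.**

| Constant | Meaning | Choice |
|---|---|---|
| $r$ | Supply lane rate | $\theta/(100HL)$ |
| $\omega$ | Signal lane rate | $r/100$ |
| $k$ | Amplifier length | $3\varepsilon\omega(2\varepsilon\rho)^2(1-2\varepsilon\rho)^{-k-1}\ge4$ |
| $\eta$ | Gated fraction in $I$ | Fixed in Section 5.2 |

All utilizations are at most $\lambda/10$. The network is acyclic, because every route respects this order: the sources; $A_0$, the gates of $f_0$, $A_1$, the gates of $f_1$, and so on to $A_k$; $J$; $S$; $g_0,\dots,g_L$; the core; the two gates of $y$.

### 5.2 Stability When $W$ Is Finite

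Fix $\lambda\le1$ and a state with $n$ flits. The horizon is $3Kn$, where $K\ge2$ is chosen below. In this subsection, $K$ and the constants $C$ are computable and do not depend on $\lambda$ or $\eta$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on both, and on the number of unmarked steps.

A *run* is a maximal interval with $c=1$. It *ends* at the first hole after it. It is *long* if it has at least $n^{2/3}$ cycles, and it *fails* if a flit that is not good leaves $I$ when it ends. Let $F$ be the total length of the failed runs within the horizon. The history up to the departure of a flit does not depend on the classes of later flits of $I$. Hence (4) gives
$$\mathbb EF\le30\eta Kn.\tag{6}$$

**Lemma 6.** *On regular paths, for $Cn\le s\le t\le Kn$, the stream $y$ carries at most $(1-1/P)(t-s)+F+o(n)$ flits in $(s,t]$.*

**Proof:** Up to time $t$, the number of control flits plus the work brought to the guard, lanes and core is at most $Hn+t/4+O(\sigma)$. So every interval $[t,2t+4Hn]$ within the horizon contains a hole, and each of $I$, $J$, the core and the lanes is empty at some time in it. Iterating this five times shows that all the run starts and last empty times used below exist once $s\ge Cn$. Counting control flits also shows that a run in progress at time $Kn$ ends by $2Kn$.

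Let $G(t)$ count the flits in the guard, and $V(t)$ those in the signal lanes and $Y$. Let $h(s,t)$ count the holes in $(s,t]$.

*Step 1: The lanes and core hold at most $G(t)+O(\sigma)$ flits.* Let $v\le t$ be the last cycle in which the core is empty. For each lane, let $w\le v$ be the last cycle in which that lane is empty. The lane sends a flit at every hole between $w$ and $v$. The work remaining in the lanes and core is therefore at most
$$H\sum_{\rm lanes}\big[\lambda r(t-w)-h(w,v)\big]-(t-v)+O(\sigma)\le\sum_{\rm lanes}\Big[H\lambda r(t-w)-\frac{h(w,t)}L\Big]+O(\sigma).$$
Every free flit that leaves the guard creates a hole, so
$$h(w,t)\ge\lambda\theta(t-w)/2-G(t)-O(\sigma).$$
The claim follows because $Hr\le\theta/(2L)$.

*Step 2: Cycles in which $J$ is empty.* Suppose $J$ is empty in cycle $s$. Let $u\le s$ be the last cycle in which $I$ is empty. By Lemma 4, no good flit leaves $I$ in $(u,s-2]$. Every hole in $(u,s]$ lets a flit leave, so $h(u,s)\le b+2$.

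Each flit in $J$ at time $u$ creates a hole by time $s+1$, so $G(u)=O(b)$. By Step 1, the lanes and core hold $O(\sigma)$ flits at $u$. The core receives $O(b)$ more by time $s$, so *the core holds $O(\sigma)$ flits at $s$*.

The interval $(u,s]$ meets $O(b)$ runs, and those that end in $(u,s-2]$ all fail. Therefore
$$V(s)\le3\lambda\omega(F+\ell)+o(n),\tag{7}$$
where $\ell$ is the length of the run containing $s-2$, or zero if there is none.

*Step 3: Intervals in which $J$ is nonempty.* Suppose $J$ is nonempty throughout $(s',s]$. Give weight two to flits in signal lanes and weight one to flits in $Y$. By (3) and the availability of $S'$, services remove at least one unit of weight every two cycles while any weight remains, apart from $O(1)$ boundary cycles. Weight arrives at rate $6\lambda\omega<1/4$. Thus
$$V(s)\le\big[2V(s')-(s-s')/4\big]^++O(\sigma).\tag{8}$$

*Step 4: Long runs that do not fail.* Let such a run have length $\ell$ and end at $e$. By (3), $J$ is empty during the run, except possibly in its last three cycles. By Step 2, the core holds $O(\sigma)$ flits when the run starts. Its gates are then closed, and $\ell\gg\sigma$. So $y$ carries $O(\sigma)$ flits during the run, and *the core is empty at $e$*.

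Only $O(1)$ flits leave $I$ during the run, since gated flits are blocked and free flits would enter $J$. At time $e$, therefore, $I$ holds at least $\lambda\theta\ell-O(\sigma)$ flits, and each supply lane holds at least $\lambda r\ell-O(\sigma)$.

Put $T=\lambda r\ell/2$. A good flit leaves $I$ at $e$, so Lemmas 3 and 4 show that the machine runs correctly for $T$ cycles. It takes $S'$ once every $P$ cycles, with $O(1)$ exceptions. On every subinterval of $[e,e+T]$, the stream $y$ thus carries at most $1-1/P$ flits per cycle, plus $O(1)$.

Apply (7) at $e-4$, and then (8). Since $6\lambda\omega\ell\le T/4$, we get $V(x)\le F+o(n)$ at $x=e+T$, and at all later times $x$ until $J$ empties.

*Step 5: An arbitrary interval.* Let $s'\le s$ be the last cycle in which $J$ is empty. If $s'-2$ lies in a long run that does not fail, put $x=\max\{s,e+T\}$ and use Step 4. Otherwise put $x=s$ and use (7) and (8), with $\ell\le F+n^{2/3}$.

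In both cases $V(x)\le F+o(n)$, and $y$ carries at most $(1-1/P)(t-s)+o(n)$ flits in $(s,t]$ for $t\le x$. In $(x,t]$ it carries at most $V(x)+3\omega(t-x)+O(\sigma)$ flits. ∎

**Proof of Theorem 1(a):** Suppose the path is regular and $F\le n$. Apply Lemma 1 to the two splits of the amplifier, using Lemma 6 and $4\rho/3\le1/(2P)$. Then apply it to the other amplifier queues in order, and finally to $I$ and $J$. The queues $A_k$ and $J$ lose at most every other cycle, so $\gamma=1/(4P)$ works throughout.

Each application takes at most $Cn$ further cycles and multiplies the burst allowance by a constant. Let $Kn$ exceed the total time, including the initial $Cn$ cycles of Lemma 6. Step 1 bounds the lanes and the core, so
$$N(Kn)\le CF+o(n).$$

On every path $N(Kn)\le Cn$, so this bound also holds when $F>n$. With (6),
$$\mathbb EN(Kn)^2\le Cn\,\mathbb EF+o(n^2)\le30CK\eta n^2+o(n^2).$$
Choose a rational $\eta>0$ with $\eta\le\min\{1/100,1/(100CK)\}$. Lemma 2 now applies for every $\lambda\in(0,1]$. ∎

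### 5.3 Instability When $W$ Is Infinite

Fix $\lambda\in[\varepsilon,1]$. Call a state *$n$-primed* if:

- the current cycle is a hole that ends a run longer than $L$;
- each lane, and $I$, holds between $\lambda r_qn$ and $2\lambda r_qn$ flits, where $r_q$ is its rate;
- the core is empty, and the remaining queues hold at most $n^{2/3}$ flits in total.

**Lemma 7.** *There is a constant $\Gamma$ with the following property. Let $n$ be large, and let all steps between $\sqrt n$ and $n$ be unmarked. From any $n$-primed state, with probability at least $3/4$, the network reaches an $n'$-primed state with $2n\le n'\le\Gamma n$. It takes at least $n'$ cycles and does not empty on the way.*

**Proof:** With probability at least $0.9-o(1)$, the path is regular and the head of $I$ is good. It suffices to prove the conclusion along every sequence of such paths that has a fluid limit.

*The signal burst.* By Lemmas 3 and 4, during the first $\lambda rn/2$ cycles the holes have fluid density at least $1/2$, and the machine emits $O(\sqrt n)$ flits. Let $v_i(t)$ be the initial fluid of signal lane $i$ plus $\lambda\omega t$. Each $v_i$ is at most half of their sum. So by time $t\le\lambda r/2$, the queue $Y$ has received at least
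$$\sum_i\min\{t/2,v_i(t)\}\ge\min\Big\{t,\sum_iv_i(t)\Big\}.$$

Hence $y$ has density one until the time $\tau$ with $\sum_iv_i(\tau)=\tau$. This time lies in $[3\lambda\omega,7\lambda\omega]$, so it precedes $\lambda r/2$. No signal fluid remains at $\tau$. Move the time origin there and use the notation of Lemma 5. The choice of $k$ gives
$$t_{k-1}\ge t_k-t_{k-1}=at_k\ge4.$$

*The control stream carries no fluid on $[0,t_{k-1}]$.* Let $t^*\le t_{k-1}$ be maximal such that it carries none on $[0,t^*]$. On this interval the signal lanes are unblocked, so $y$ has density $3\lambda\omega$ and Lemma 5 applies. Choose $j$ with $t_{j-1}\le t^*<t_j$. We claim that $A_j$ has positive backlog just after $t^*$.

If $t^*>t_{j-1}$, this follows from Lemma 5(i) and continuity. Suppose $t^*=t_{j-1}$ and $j\ge1$. Flow $j-1$ has no backlog, so it sends at most $ax$ in the next $x$ time units. Both branches of flow $j$ have positive backlog at their last gate. For small $x$, they deliver at least $2(1-a)x>x$ to $A_j$. If $j=0$ and $t^*=0$, then $y$ carries at most $3\omega x$, and the two splits deliver at least $1.4x$. This proves the claim.

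If $j<k$, the stream $f_j$ therefore closes its gates for a positive time after $t^*$. Flow $k$ has no fluid beyond these gates, which contradicts maximality. Hence $t^*=t_{k-1}$, and $A_k$ has positive backlog just afterwards.

The guard, lanes and core have no fluid at $t_{k-1}$. Indeed, their work is less than one at time $0$, it arrives at rate less than $1/10$, and no control fluid blocks them.

*The next run.* Call the guard *stuck* if the head of $I$ is gated, the rest of the guard outside $I$ is empty, and the current cycle is not a hole. While $A_k$ is nonempty, a stuck guard stays stuck and $c=1$.

A nonempty guard that is not stuck serves a flit in every cycle, and its work arrives at rate at most $4\theta$. At time $t_{k-1}+\delta$ it holds $O(\delta)$ fluid. Within a further time $O(\delta)$, it is therefore either stuck or empty in more than $b$ cycles. In the second case, the last regularity condition makes it stuck. Since $\delta>0$ is arbitrarily small, a run starts at fluid time $t_{k-1}$ and lasts until $A_k$ empties.

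During this run the core empties in $o(n)$ cycles, and then $y=0$. So Lemma 5 continues to apply. By (5), the run ends at $t_k$, and its length is $\ell=(at_k+o(1))n$.

Also by (5), all amplifier queues except $A_k$ have no fluid during a final part of the run that has positive length. Lemma 1, applied in order with $\Delta=O(\sigma)$, reduces their content to $O(\sigma)$. When the run ends, $A_k$ holds $O(1)$ flits. Each lane, and $I$, holds $\lambda r_q\ell+o(n)$ flits. The state is thus $n'$-primed for $n'=\lfloor2\ell/3\rfloor$.

The bounds on $\tau$ give $2n\le n'\le\Gamma n$. The total fluid is positive throughout, so the network does not empty. ∎

**Proof of Theorem 1(b):** From the empty state, an $n$-primed state is reached before any return with probability at least $e^{-Cn}$, where $C$ may now depend on $\lambda$ and $\eta$. To see this, prescribe all arrivals for $n+O(1)$ cycles. One source of flow $k$ generates $n$ consecutive flits. During the resulting run, each lane and $I$ receive $\lceil\lambda r_qn\rceil$ flits, and the first flit of $I$ is gated. There are no other arrivals.

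Let a pause begin at a large step $s$, and take $n=s^2$. Since $\Gamma^{s^3}s^2\le2^{2^s}$, the strong Markov property lets us apply Lemma 7 $s^3$ times in succession. The mean return time to the empty state is therefore at least
$$e^{-Cs^2}\,(3/4)^{s^3}\,2^{s^3}.$$
There are infinitely many such $s$, so the mean return time is infinite. ∎

## 6 Evaluation on Half Rings

The networks above are large and specially built. Feedback through low-priority splits, however, needs only six routers.

A *half ring* has routers $0,\dots,m+1$ from west to east, joined by one-cycle links in both directions. Flits in transit have priority. Each inner router has one source, shared by both directions. Traffic is *end-bound* if every flit is addressed to router $0$ or $m+1$, as with memory controllers at the ends of a mesh row.

**Theorem 2.** *A half ring with end-bound traffic is stable if all link utilizations are below $1/2$. For every $\rho_0\in(1/2,1)$, there is end-bound traffic on six routers, with maximum link utilization $\rho_0$, for which the chain is transient.*

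**Proof:** *Stability.* The total arrival rate is the sum of the utilizations of the two end links, so it is below one. If $n$ is large, some source holds at least $t=\lfloor n/(2m)\rfloor$ flits. In each of the next $t$ cycles, a new flit crosses one of its two output links. So $t-O(1)$ flits leave the network, and Lemma 2 applies.

*Transience.* Write $\rho_0=\alpha+\kappa$ with $\alpha>1/2$ and $\kappa>0$. Choose $\delta>0$ with $2\delta<\kappa$ and $\alpha(1-\delta)>1/2$. Use the arrival probabilities in Table 2.

**Table 2. Traffic on the six-router half ring.**

| Router | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Eastbound | $\alpha(1-\delta)$ | $\kappa$ | $0$ | $\alpha\delta$ |
| Westbound | $\alpha\delta$ | $0$ | $\kappa$ | $\alpha(1-\delta)$ |

Start with $n$ flits in queue 1 and at most $n^{2/3}$ elsewhere. Such a state is reachable, because router 4 can block a westbound head in queue 1 for any length of time. The estimates below hold with probability $1-O(1/n)$.

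Call the network *locked* if:

- queue 2 is nonempty, and eastbound flits in transit are present at routers 3 and 4;
- the head of queue 4 is eastbound, and no westbound flit of router 4 is in transit;
- queue 3 is empty.

From such a state, router 4 sends nothing until queue 2 empties. Router 1 then sees westbound traffic that is Bernoulli with rate $\kappa<1/2$. Its mean service time is at most $1+\delta$, and $\alpha(1+\delta)<1$.

While queue 1 is backlogged, it leaves at most a fraction $2\delta$ of the eastbound slots free. Queue 2 is then a random walk driven by a finite Markov chain, with drift at least $\kappa-2\delta>0$. It stays nonempty until queue 1 empties with probability bounded below. The probability that this fails for the first time after more than $\log^2n$ cycles is smaller than any power of $1/n$.

Whenever queue 3 is empty, the network locks within five cycles with probability bounded below. It suffices that routers 2 and 4 get an arrival in each cycle, router 3 gets none, and all newly revealed heads of queue 4 are eastbound. Queue 3 is nonempty only when its output link is in use, so it is empty in a positive fraction of the first $n^{3/4}$ cycles. A lasting lock is therefore established by then.

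Queue 1 empties in $O(n)$ cycles and afterwards holds $O(\log^2n)$ flits. Queue 2 then empties at a time $\tau=O(n)$. By that time, almost all eastbound flits of router 1 have crossed one link, so
$$\tau\ge(1-\delta)(n+\alpha\tau)-o(n).$$
Queue 4 therefore holds at least
$$\alpha\tau-o(n)\ge\frac{\alpha(1-\delta)}{1-\alpha(1-\delta)}\,n-o(n)$$
flits, and the rest of the network holds $O(\log^2n)$.

This is the mirror image of the initial situation, with $n$ multiplied by a factor above one. The failure probabilities of the successive rounds have sum $O(1/n)$. Hence, with positive probability, the network never empties. ∎

In this example, the service rate transformation of [1] gives queues 1 and 4 the utilization $\alpha(1-\delta)+\alpha\delta/(1-\rho_0+\alpha\delta)$. It gives queues 2 and 3 the utilization $\kappa/(1-\alpha(1-\delta))$. For small $\delta$ all are below one, so they do not reveal the instability.

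## 7 Conclusion

The two canonical splits of a priority-based NoC behave very differently under acyclic routing. With high-priority splits alone, utilizations determine the saturation rate. With low-priority splits, unbounded queues and arbitrary topologies, no algorithm approximates it within any constant factor. A model with an accuracy guarantee must therefore restrict the networks it accepts. Giving each low-priority queue a single output is one sufficient restriction.

Theorem 1 proves failure of positive recurrence, not transience, and it does not cover dimension-order meshes. Theorem 2 shows that a mesh row with shared injection queues can already be unstable just above half of its link capacity. Whether stability is decidable for such meshes remains open.

## Appendix A

**Proof of Lemma 1:** If the queue is nonempty throughout $(s,t]$, its content grows by at most $2\Delta-\gamma(t-s)+O(1)$. So it empties by the stated time. Applying the same inequality from its last empty cycle bounds its content afterwards. The output of a class in an interval is at most its input plus the content at the start of the interval. ∎

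**Proof of Lemma 2:** Sample the chain at the successive times given by the hypothesis, until it enters the finite set of states with few flits. The expected sum of $N^2$ over the earlier samples is at most $n^2/c$. Arrivals per cycle are bounded, so the sum of $N(t)$ between two samples is at most a constant times the first sample's value of $N^2$. Both the hitting time of the finite set and the sum of $N(t)$ up to that time therefore have finite means. Irreducibility and the regenerative formula for the stationary distribution give the two claims. ∎

**Proof of Proposition 1:** Let $\lambda<\lambda_{\rm util}$ and consider a regular path from a state with $n$ flits. Take the servers in topological order, and the queues of each server in priority order.

A high-priority split is never blocked. A queue with a slow server loses at most every other cycle. Any other queue is blocked only by classes at its single server that have already been treated. Since all utilizations are below one, Lemma 1 applies to each queue in turn with $\Delta=O(\sigma)$.

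Thus $N(Kn)=O(\sigma)$ on regular paths for some $K$, while $N(Kn)=O(n)$ on all paths. Lemma 2 gives stability. ∎
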